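# The optimal scale of the (ε, δ)-differentially private Gaussian Mechanism has no closed form in smooth functions of one variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed form bounds on the noise scale of the Gaussian Mechanism have been improved several times. We show that such improvements cannot reach the optimal scale $\sigma^*(\epsilon,\delta)$. A closed form may use finitely many algebraic operations, derivatives, solutions of linear differential equations along vector fields, and arbitrary smooth functions of one variable. No such formula has the Taylor series of $\sigma^*$ at any point, so every valid closed form bound exceeds $\sigma^*$ almost everywhere. The latter also holds for every non-Laplace, even, log-concave density $e^{-\psi}$ with $\psi$ analytic and algebraic, or a power, on $(0,\infty)$. For Gaussian noise, the least $\epsilon$ as a function of $\sigma$ and $\delta$ has no closed form either. Moreover, for each fixed $\epsilon>0$, the function $\sigma^*$ cannot be expressed by algebraic operations, linear differential equations and the Gaussian quantile function. The results on $\sigma^*$ carry over to Black–Scholes implied volatility.

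## 1 Introduction

Differential privacy limits how much the distribution of a released result can depend on one individual's record. Call two databases *neighboring* if they differ by one record.

**Definition 1** ([5, 6]). A randomized algorithm $M$ is $(\epsilon,\delta)$-differentially private if
$$\Pr(M(X)\in S)\le e^\epsilon\Pr(M(X')\in S)+\delta$$
for all neighboring $X,X'$ and all measurable $S$.

The Gaussian Mechanism adds $\sigma Z$, with $Z$ standard Gaussian, to a statistic. The *sensitivity* $\Delta>0$ of the statistic is its largest change between neighboring databases, and we keep it fixed throughout. Since noise costs accuracy, one wants the least $\sigma$ that gives privacy.

The standard bound $\sigma>\Delta\epsilon^{-1}\sqrt{2\log(5/(4\delta))}$ requires $\epsilon<1$ [7]. Write $\Phi$ and $\phi$ for the standard Gaussian distribution function and density. Building on Le Ny and Pappas [10], Vinterbo [17] gave the bound
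$$\sigma\ge\frac{\Delta}{2\epsilon}\Big(\Phi^{-1}(1-\delta)+\sqrt{\Phi^{-1}(1-\delta)^2+2\epsilon}\Big)$$
and an elementary relaxation of it, both valid for all $\epsilon>0$. Zhao et al. [20] give other closed form bounds.

Balle and Wang [2] found the exact condition. With $\mu=\Delta/\sigma$, it is
$$\Phi\Big(\frac\mu2-\frac\epsilon\mu\Big)-e^\epsilon\,\Phi\Big(-\frac\mu2-\frac\epsilon\mu\Big)\le\delta. \tag{1}$$
The least solution $\sigma^*(\epsilon,\delta)$ is computed numerically. Vinterbo [17] asks whether (1) can yield a still better closed form bound. For Laplace and logistic noise the optimal scale itself has a closed form [18], so one might hope for the same here, at least if special functions such as $\Phi^{-1}$ are allowed.

### 1.1 Main contributions

We use the broad notion of closed form in Definition 2, which allows every smooth function of one variable.

1. Every valid closed form bound for the Gaussian Mechanism is strictly larger than $\sigma^*$ for almost all $(\epsilon,\delta)$. The same holds for all noise densities in Definition 3 except the Laplace densities (Theorem 8 and Corollary 1). In particular, among the densities proportional to $e^{-|t|^p}$ with $1\le p<\infty$, the optimal scale has a closed form exactly when $p=1$.
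2. For Gaussian noise, the least $\epsilon$ as a function of $\sigma$ and $\delta$ has no closed form where it is positive (Theorem 9).
3. For Gaussian noise and each fixed $\epsilon>0$, the function $\delta\mapsto\sigma^*$ cannot be built from algebraic operations, linear differential equations and $\Phi^{-1}$ (Theorem 10).

The closest earlier result is Gerhold's theorem [8] that implied volatility, which is the function $\Delta/\sigma^*$, is not D-finite. Section 5 makes the comparison.

## 2 Further preliminaries

**Definition 2.** Fix a point $P$ of the plane, and let $\partial_1,\partial_2$ be the partial derivatives. The *closed forms at $P$* are the smallest set of germs of complex-valued $C^\infty$ functions that contains the constants and the coordinates and is closed under the following operations.

- **(C1)** Sums, products, partial derivatives, and reciprocals of germs that are nonzero at $P$.
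- **(C2)** Taking a smooth root of a monic polynomial with closed form coefficients.
- **(C3)** Passing from $u$ to $H(u)$, where $H$ is holomorphic near $u(P)$, or $u$ is real and $H$ is $C^\infty$ near $u(P)$.
- **(C4)** Taking the entries of a smooth vector $v$ with $\alpha\partial_1v+\beta\partial_2v=Mv$. Here $\alpha$, $\beta$ and the entries of the matrix $M$ are closed forms, and $\alpha,\beta$ do not both vanish at $P$.

Operation (C3) covers $\exp$, $\log$, $\Phi$, $\Phi^{-1}$, Lambert's $W$, and any smooth function of one variable invented for the purpose. Operation (C4) covers antiderivatives in either variable. It also covers holonomic functions of any number of closed form arguments, away from their singularities.

**Definition 3.** An even convex function $\psi:\mathbb R\to\mathbb R$ is *admissible* if $f=e^{-\psi}$ is a probability density and, on $(0,\infty)$, either

- $\psi$ is analytic and algebraic, or
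- $\psi(t)=Ct^p+C'$ with $p>1$ irrational.

This includes the Laplace, Gaussian and all other log-concave Subbotin densities, the symmetric hyperbolic densities, and all densities with even convex polynomial $\psi$. An admissible $\psi$ is strictly convex unless $f$ is a Laplace density.

Let $Q(t)=\int_t^\infty f$ and $\lambda=e^\epsilon$. For even log-concave $f$ and $Z\sim f$, adding $\sigma Z$ to a real statistic is $(\epsilon,\delta)$-differentially private if and only if
$$\sup_t\{Q(t-\mu)-\lambda Q(t)\}\le\delta,\qquad\mu=\Delta/\sigma \tag{2}$$
[18, Lemma 1]. From now on $\epsilon>0$, $0<\delta<1$, $\sigma^*$ is the least such scale, and $\mu=\Delta/\sigma^*$.

The next lemma restates this condition. See also [19, Theorem 3.2] for Subbotin noise.

**Lemma 1.** *Let $\psi$ be even, strictly convex, and analytic on $(0,\infty)$. Then $\mu=b-a$, where $(a,b)$ is the unique solution with $|a|<b$ of*
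$$\psi(b)-\psi(a)=\epsilon,\qquad Q(a)-\lambda Q(b)=\delta. \tag{3}$$
*Wherever $\psi$ is analytic at $a$, the functions $a,b$ are analytic in $(\epsilon,\delta)$, and*
$$d\delta=f(a)\,d\mu-\lambda Q(b)\,d\epsilon. \tag{4}$$

*Proof.* If the supremum in (2) is positive, it is attained. By strict convexity, $t$ is a maximizer exactly when $\psi(t)-\psi(t-\mu)=\epsilon$, and there is at most one such $t$. As a function of $\mu$, the supremum is continuous, runs from $0$ to $1$, and increases strictly where it is positive. This gives (3).

Differentiating the second equation and using $f(a)=\lambda f(b)$ gives (4). Since $\psi'(b)>\psi'(a)$, the forms $d\epsilon$ and $d\mu$ on the $(a,b)$-plane are independent. By (4), so are $d\epsilon$ and $d\delta$, and the inverse function theorem applies. ∎

Call $(\epsilon,\delta)$ *regular* if $\psi$ is analytic at $a$. For Gaussian noise every point is regular. In general, only points of the curve $a=0$ can fail to be regular.

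We now translate Definition 2 into algebra. Let $\mathcal F$ be the fraction field of the ring of complex formal power series at $P$. Call a subfield $K\supset\mathbb C$ *full* if it is stable under $\partial_1,\partial_2$ and algebraically closed in $\mathcal F$.

Let $K$ be full and let $D\in K\partial_1+K\partial_2$ be nonzero. Adjoin to $K$ all finite-dimensional $D$-stable $K$-subspaces of $\mathcal F$, and let $K^D$ be the algebraic closure in $\mathcal F$ of the resulting field.

**Lemma 2.** *The field $K^D$ is full. If $K_0$ is full and contains the coordinates, then the Taylor series of any closed form lies in the last field of a finite tower $K_0\subset K_1\subset\cdots$ with $K_{i+1}=K_i^{D_i}$.*

*Proof.* Choose $\partial\in\{\partial_1,\partial_2\}$ so that $D,\partial$ is a basis of $K\partial_1+K\partial_2$. Then $[D,\partial]\in KD+K\partial$. If $v_1,\dots,v_n$ span a $D$-stable space, so do the $v_j$ and $\partial v_j$ together, because
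$$D\partial v_j=\partial Dv_j+[D,\partial]v_j.$$
Hence $K^D$ is stable under $D$ and $\partial$, and is full.

Taking Taylor series respects sums, products and derivatives. Thus (C1) and (C2) do not leave a full field, and (C4) takes one step of the tower. For (C3), if the series of $u$ is constant, so is that of $H(u)$. Otherwise $D=(\partial_2u)\partial_1-(\partial_1u)\partial_2$ is nonzero and annihilates $H(u)$, so $H(u)\in K^D$. ∎

## 3 Our impossibility results

The plan is to examine the step of a tower at which the solution of (3) first appears. There the solution depends algebraically on a free constant. Varying this constant drives one of $Q(a)$ and $Q(b)$ into a singularity while the other stays regular, which contradicts $Q(a)-\lambda Q(b)=\delta$.

We use differentials in the manner of Ax [1] and Rosenlicht [13]. The distinction between fixed and moving singularities goes back to Fuchs and Painlevé. Related towers occur in irreducibility proofs for Painlevé equations [3, 11].

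For fields $F\supset K\supset\mathbb C$, let $d:F\to\Omega_{F/K}$ be the universal $K$-derivation. Its kernel consists of the elements algebraic over $K$. A derivation $D$ of $F$ with $DK\subset K$ acts on $\Omega_{F/K}$ by
$$D(x\,dy)=Dx\,dy+x\,d(Dy).$$
In particular, $D(dy/y)=d(Dy/y)$. The following two facts are classical.

**Lemma 3.** *Let $t\in F$ be transcendental over $K$.*

*(a) There is no relation $dt=\sum_j\gamma_j\,dz_j/z_j$ with $\gamma_j\in\mathbb C$ and $z_j\in F^\times$.*

*(b) No $m\in F$ satisfies $dm=(tm-1)\,dt$.*

*Proof.* Extend $t$ to a transcendence basis, move the other basis elements into $K$, and pass to algebraic closures. We may thus assume that $F$ is algebraic over $K(t)$.

For (a), Puiseux expansion at $t=\infty$ gives $z_j^{-1}dz_j/dt=O(1/t)$, whereas $dt/dt=1$.

For (b), the normalized trace of $m$ to $K(t)$ is a rational solution of $m'=tm-1$. It has no finite pole, since $m'$ would have a pole of higher order than $tm-1$. Comparing degrees excludes polynomial solutions. ∎

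**Lemma 4.** *Let $K$ be full, and let $y_1,\dots,y_r\in K^D$ with $y_1\notin K$. Then $K$ and the $y_j$ lie in a field $E$, with a compatible extension of $D$, such that:*

- *$E$ is the algebraic closure of $k(c)$, where $k\supset K$ is algebraically closed and $D$-stable;*
- *$c$ is transcendental over $k$, and $Dc=0$;*
- *$y_1\notin k$.*

*Proof.* Choose a vector $v$ with $Dv=Mv$, for an $n\times n$ matrix $M$ over $K$, such that all $y_j$ are algebraic over $K(v)$. Adjoin to $K(v,y_1,\dots,y_r)$ an $n\times n$ matrix $W$ of indeterminates with $DW=MW$. Let $E$ be the algebraic closure.

We have $D(W^{-1}v)=0$. Some entries $c_1,\dots,c_l$ of $W^{-1}v$ form a transcendence basis of $E$ over $K(W)$. The element $y_1$ is transcendental over $K$, hence over $K(W)$, so $\partial y_1/\partial c_j\ne0$ for some $j$. Take $c=c_j$, and let $k$ be the algebraic closure of $K(W,c_i:i\ne j)$. ∎

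Let $E,k,c$ be as in Lemma 4. For $\tau\in E\setminus k$, an *expansion in $\tau$* is a $k(\tau)$-embedding of $E$ into the Puiseux field $\mathcal P=\bigcup_nk((\tau^{1/n}))$. If $D\tau\in k$, then in every such expansion
$$D\sum_r y_r\tau^r=\sum_r(Dy_r)\tau^r+D\tau\sum_r r\,y_r\tau^{r-1}. \tag{5}$$
Indeed, the right side defines a derivation that agrees with $D$ on $k(\tau)$, and hence on its algebraic extension $E$.

**Lemma 5.** *Suppose $D\tau\in k\setminus\{0\}$. If $y\in\mathcal P$ and $Dy=Uy+V$ with $U,V\in k[[\tau]]$, then $y\in k[[\tau]]$.*

*Proof.* Otherwise let $r$ be the least exponent occurring in $y$ that is not a nonnegative integer. None of $r-1,r-2,\dots$ is a nonnegative integer, so none occurs in $y$ or $V$. The coefficient of $\tau^{r-1}$ in $Uy+V$ is therefore zero. By (5), its coefficient in $Dy$ is $r\,y_rD\tau\ne0$. ∎

**Lemma 6.** *Let $s\in E\setminus k$, $g\in E^\times$ and $\gamma\in\mathbb C$. If $Dg=(\gamma/s-1)\,g\,Ds$, then $Ds\in k$.*

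*Proof.* In $\Omega_{E/k}=E\,dc$, write
$$\frac{dg}g-\gamma\frac{ds}s+ds=w\,dc. \tag{6}$$
By hypothesis $D$ annihilates the left side, so $Dw=0$.

We show that $Ds$ has no negative exponent in any expansion in $\tau=1/c$ or in $\tau=c-c_0$ with $c_0\in k$. The coefficients of its minimal polynomial over $k(c)$ then have no poles, so $Ds\in k$. Note that $D\tau\in k$ for each of these $\tau$.

Suppose $D\tau=0$. By (5), no logarithmic derivative $Dy/y$ has a negative exponent. Hence neither does $Ds=\gamma Ds/s-Dg/g$.

Suppose $D\tau\ne0$, so that $\tau=c-c_0$. Lemma 5 gives $w\in k[[\tau]]$. The automorphism $\theta:\tau^r\mapsto e^{2\pi ir}\tau^r$ of $\mathcal P$ preserves $E$ and fixes $k$, $c$ and $w$. Applying it to (6) and subtracting gives
$$d(\theta s-s)=\gamma\,\frac{d(\theta s/s)}{\theta s/s}-\frac{d(\theta g/g)}{\theta g/g}.$$
By Lemma 3(a), $\theta s-s\in k$. This series has no constant term, so $\theta s=s$ and $s\in k((\tau))$.

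By (6), $ds/d\tau$ has order at least $-1$, so $s$ has no pole. Thus $s$, and with it $Ds$, lies in $k[[\tau]]$. ∎

Now let $\psi$ be admissible and strictly convex. On $t>0$, regard $R=1/\psi'(t)$ as a function of $s=\psi(t)-\psi(0)\in(0,\infty)$. Then
$$R(s)=s^\gamma A(s)$$
with $A$ algebraic. We take $\gamma=0$ in the first case of Definition 3 and $\gamma=1/p-1$ in the second.

The function $\rho=R'/R$ is algebraic, nonzero, and $O(1/s)$ at infinity. For Gaussian noise, $\rho=-1/(2s)$.

**Lemma 7.** *There is an $s_0\in\mathbb C$ and a branch of $\rho$ whose Puiseux series $\tilde\rho$ in $\tau=s-s_0$ does not lie in $n/\tau+\mathbb C[[\tau]]$ for any integer $n\ge0$.*

*Proof.* Otherwise $\rho$ has no finite branch point and is rational. Its poles are simple with positive integer residues, and it vanishes at infinity. Hence $\rho=\sum_jn_j/(s-z_j)$, and $R$ is a polynomial. But $R$ is positive and strictly decreasing on $(0,\infty)$. ∎

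**Theorem 8 (No closed form optimal scale).** *Let $\psi$ be admissible, and suppose $e^{-\psi}$ is not a Laplace density. At no regular point does $\sigma^*(\epsilon,\delta)$ have the Taylor series of a closed form. In particular, this holds at every point for the Gaussian Mechanism.*

*Proof.* Work in $\mathcal F$ at a regular point. With $(t_1,t_2)=(a,b)$, put
$$s_i=\psi(t_i)-\psi(0),\quad Q_i=Q(t_i),\quad h_i=\frac{f(t_i)}{\psi'(t_i)},\quad \rho_i=-\frac{\psi''(t_i)}{\psi'(t_i)^2},\quad g_i=s_i^\gamma e^{-s_i}.$$
By evenness, each pair $(s_i,\rho_i)$ satisfies the irreducible equation of the algebraic function $\rho$, and $h_i/g_i$ is algebraic over $\mathbb C(s_i)$. Equations (3) become
$$s_2-s_1=\epsilon,\qquad Q_1-\lambda Q_2=\delta. \tag{7}$$
For every $D\in\mathcal F\partial_\epsilon+\mathcal F\partial_\delta$, the chain rule gives
$$DQ_i=-h_iDs_i,\qquad Dh_i=(\rho_i-1)h_iDs_i,\qquad Dg_i=(\gamma/s_i-1)g_iDs_i. \tag{8}$$

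Suppose $\sigma^*$ has the series of a closed form. By (4), $s_1=\log(f(0)\,\partial_\delta\mu)$, so $s_1$ does too. It therefore lies in a tower as in Lemma 2, where we take $K_0$ to be the algebraic closure of $\mathbb C(\epsilon,\lambda,\delta)$ in $\mathcal F$.

*Step 1: a full field $L\supset K_0$ that contains $s_1$ contains all $s_i,\rho_i,h_i,Q_i,g_i$.*

This is clear for $s_i$ and $\rho_i$. Differentiating (7) gives
$$1=(\lambda h_2-h_1)\,\partial_\delta s_1,\qquad 0=(\lambda h_2-h_1)\,\partial_\epsilon s_1+\lambda(h_2-Q_2).$$
So $\partial_\delta s_1\neq0$, and $L$ contains $\lambda h_2-h_1$ and $h_2-Q_2$. Since
$$\partial_\delta(h_2-Q_2)=\rho_2h_2\,\partial_\delta s_1$$
and $\rho_2\ne0$, it contains $h_2$. It then contains $h_1,Q_2,Q_1$ and the $g_i$.

*Step 2: $s_1\notin K_0$.*

Otherwise $g_1\in K_0$. Differentials of $K_0$ over $\mathbb C(\epsilon,\lambda)$ satisfy $dy=\partial_\delta y\,d\delta$, so (8) gives
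$$ds_1=\gamma\,ds_1/s_1-dg_1/g_1.$$
By Lemma 3(a), $s_1$ is algebraic over $\mathbb C(\epsilon,\lambda)$. This contradicts $\partial_\delta s_1\ne0$.

*Step 3: the first field that contains $s_1$.*

The tower has a step with $s_1\in K^D\setminus K$. Apply Lemma 4 to the elements of Step 1, with $y_1=s_1$. Then $\epsilon,\lambda,\delta\in k$ and $s_1,s_2\notin k$. By (8) and Lemma 6,
$$\kappa_i:=Ds_i\in k\qquad(i=1,2).$$
If $\kappa_1=\kappa_2=0$, then (7) and (8) give $D\epsilon=0$, hence $D\lambda=0$, and then $D\delta=0$. This contradicts $D\ne0$. So $\kappa_i\ne0$ for some $i$. Let $j$ be the other index.

*Step 4: the singularity cannot cancel.*

Take $s_0$ and $\tilde\rho$ from Lemma 7, and put $\tau=s_i-s_0$. Then $D\tau=\kappa_i\in k\setminus\{0\}$. The equation of $\rho$ stays irreducible over $k$, so some expansion in $\tau$ sends $\rho_i$ to $\tilde\rho$.

We have $s_j=s_0\pm\epsilon+\tau$. The element $s_0\pm\epsilon$ of $k$ is transcendental over $\mathbb C$. It is therefore not a zero of the leading coefficient or the discriminant of the equation of $\rho$. Hence $\rho_j\in k[[\tau]]$.

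Lemma 5, applied twice to (8), gives first $h_j\in k[[\tau]]$ and then $Q_j\in k[[\tau]]$. By (7), $Q_i\in k[[\tau]]$, and so
$$h_i=-DQ_i/\kappa_i\in k[[\tau]].$$
Let $n\ge0$ be the order of $h_i$. By (5) and (8),
$$\tilde\rho=1+\frac{Dh_i}{\kappa_ih_i}\in\frac n\tau+k[[\tau]].$$
This contradicts the choice of $\tilde\rho$. ∎

Published bounds often distinguish cases. Call $B(\epsilon,\delta)$ a *piecewise closed form* if, up to a null set, its domain is covered by countably many sets on each of which $B$ agrees with a real function that is a closed form throughout an open neighborhood of that set.

**Corollary 1.** *Let $\psi$ be as in Theorem 8. If a piecewise closed form scale $B(\epsilon,\delta)$ guarantees $(\epsilon,\delta)$-differential privacy, then $B>\sigma^*$ almost everywhere on its domain.*

*Proof.* Consider one piece. By Theorem 8, every regular zero of $B-\sigma^*$ has finite order. At such a point, some partial derivative of $B-\sigma^*$, possibly of order zero, vanishes and has nonzero gradient. The zeros therefore lie on countably many smooth curves. Everywhere else, privacy forces $B>\sigma^*$. ∎

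**Remark 1.** The Laplace exception is real: for $f(t)=e^{-|t|}/2$ the optimal scale is $\Delta/(\epsilon-2\log(1-\delta))$ [18, Theorem 3].

**Remark 2.** Condition (1) also characterizes isotropic Gaussian noise for vector statistics with Euclidean sensitivity $\Delta$ [2]. Our Gaussian results therefore hold in every dimension.

For the rest of this section the noise is Gaussian, so
$$a=\frac\epsilon\mu-\frac\mu2,\qquad b=\frac\epsilon\mu+\frac\mu2,\qquad b^2-a^2=2\epsilon.$$
One often solves (1) for $\epsilon$ instead of $\sigma$, for instance to convert Gaussian differential privacy [4] to an $(\epsilon,\delta)$ guarantee.

**Theorem 9 (No closed form privacy level).** *For $\mu>0$ and $0<\delta<2\Phi(\mu/2)-1$, let $\epsilon(\mu,\delta)>0$ be the least $\epsilon$ satisfying (1). At no point does this function have the Taylor series of a closed form in $(\mu,\delta)$.*

*Proof.* Put $g=\phi(a)$ and $m=Q(b)/\phi(b)$. By (4),
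$$g=-\partial_\mu\epsilon/\partial_\delta\epsilon,\qquad m=1/\partial_\mu\epsilon.$$
So a full field containing $\mu$ and $\epsilon$ contains $a,b,g,m$. The chain rule gives
$$Dg=-g\,D(a^2/2),\qquad Dm=(bm-1)\,Db.$$

If $a$ were algebraic over $\mathbb C(\mu,\delta)$, Lemma 3(a) would give $\partial_\delta a=0$, as in Step 2 above. This contradicts $\partial_\delta\epsilon\ne0$. A closed form would therefore give a step with $a\in K^D\setminus K$ and $\mu,\delta\in K$. Apply Lemma 4 to $a,b,g,m$. Lemma 6 gives $\kappa:=a\,Da\in k$.

Write $\eta=dm-(bm-1)\,db=y\,dc$. By Lemma 3(b), $y\ne0$. Moreover,
$$D\eta=Db\,(b\,dm+m\,db)-(m\,Db+b\,Dm)\,db=(b\,Db)\,\eta.$$
Thus $Dy=y\,D(b^2/2)$. Lemma 6, applied to $b^2/2$ and $1/y$, gives $D(b^2)\in k$.

It follows that $D\epsilon\in k$. Since $\epsilon=\mu a+\mu^2/2$,
$$D\epsilon=\mu\kappa/a+a\,D\mu+\mu\,D\mu.$$
As $a$ is transcendental over $k$, we get $\kappa=D\mu=0$. Then $D\epsilon=0$, and (4) gives $D\delta=0$. Hence $D=0$, a contradiction. ∎

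For fixed $\epsilon$, the optimal scale is itself a function of one variable, so (C3) has to be restricted. Call a function of $\delta$ *standard* if it is built by the one-variable versions of (C1), (C2) and (C4), together with (C3) for $H=\Phi^{-1}$. Elementary functions, $\Phi$ and holonomic functions remain available through (C4).

At $\epsilon=0$, the optimal scale $\Delta/(2\Phi^{-1}((1+\delta)/2))$ is standard.

**Theorem 10 (Fixed $\epsilon$).** *For Gaussian noise and each fixed $\epsilon>0$, the function $\delta\mapsto\sigma^*(\epsilon,\delta)$ does not have the Taylor series of a standard function at any $\delta_0\in(0,1)$.*

*Proof.* Now $\mathcal F=\mathbb C((\delta-\delta_0))$, and $D$ is differentiation in $\delta$, with field of constants $\mathbb C$. Lemmas 2 and 4 carry over, except that a tower may have a second kind of step. This step adjoins $z=\Phi^{-1}(u)$ and $w=\phi(z)$ for some $u\in K$, and takes the algebraic closure in $\mathcal F$. Here
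$$Dz=Du/w,\qquad Dw=-z\,Du.$$

Put $s=a^2/2$ and $g=\phi(a)=1/D\mu$. Then
$$Dg=-g\,Ds,\qquad Ds=-\frac{ab}{\mu g}\ne0. \tag{9}$$
By Lemma 3(a) over $\mathbb C$, the function $\mu$ is not algebraic over $\mathbb C(\delta)$. Suppose it first appears in a step $K\subset L$. Then $g\in L$, and $s\notin K$ because $\mu$ is algebraic over $\mathbb C(s)$.

*Case 1: $L=K^D$.* Lemmas 4 and 6 give $\kappa:=Ds\in k\setminus\{0\}$. Expand in $\tau=s$. Then $a$ has order $1/2$, while $b$ and $\mu=b-a$ have order $0$, because $b^2=2\tau+2\epsilon$. So $g=-ab/(\mu\kappa)$ has order $1/2$. But $Dg=-\kappa g$, and Lemma 5 gives $g\in k[[\tau]]$, a contradiction.

*Case 2: $L$ is algebraic over $K(z,w)$.* Since $L\ne K$, we have $Du\ne0$, and $z$ is transcendental over $K$. In $\Omega_{L/K}$ put
$$\eta_1=dw/w+z\,dz,\qquad\eta_2=w\,dz+u\,\eta_1.$$
We have $D\eta_1=0$ and $D(w\,dz)=-Du\,\eta_1$, so $D\eta_2=0$. Lemma 3(a) gives $\eta_1\ne0$.

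If $\eta_2=C\eta_1$ with $C\in L$, then $DC=0$, so $C\in\mathbb C$. Then $m=(C-u)/w$ satisfies $dm=(zm-1)\,dz$, contrary to Lemma 3(b). Hence $\eta_1,\eta_2$ is a basis of $\Omega_{L/K}$, and $z,w$ are algebraically independent over $K$.

By (9), $D$ annihilates $dg/g+ds$. This form therefore equals $\nu\eta_1+\nu'\eta_2$ with $\nu,\nu'\in\mathbb C$. Taking exterior derivatives gives $\nu'\,dw\wedge dz=0$, so $\nu'=0$. Lemma 3(a) now yields
$$s=\nu z^2/2+r\quad(r\in K),\qquad dg/g=\nu\,dw/w,$$
and $\nu\ne0$ because $s\notin K$. In particular, $a,b,\mu$ are algebraic over $K(z)$. Applying $D$ to the first equation gives
$$T:=-\frac{ab}{\mu g}=\frac{\nu z\,Du}{w}+Dr.$$

The derivation $w\,\partial/\partial w$ over $K(z)$ multiplies $T$ by $-\nu$. Applying it to this equation gives $T=z\,Du/w$, and applying it again gives $\nu=1$. Thus $g/w\in K$, and for some $r'\in K$,
$$(ab/\mu)^2=r'z^2=r'(a^2-2r).$$
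This is an identity of rational functions of $\mu$, which is transcendental over $K$. At $\mu=0$ the left side has a pole of order $6$, while the right side has a pole of order at most $2$. This is a contradiction. ∎

## 4 Illustrating the limits of the results

Three examples show why Theorem 8 takes the form it does.

**Every finite order of contact occurs.** Take a compact rectangle of regular points that is crossed by the line $\epsilon=\epsilon_0$, and let
$$B_n=\sum_{j<2n}\frac{\partial_\epsilon^j\sigma^*(\epsilon_0,\delta)}{j!}(\epsilon-\epsilon_0)^j+C(\epsilon-\epsilon_0)^{2n}.$$
The coefficients depend on $\delta$ alone, so $B_n$ is a closed form. For large $C$, Taylor's theorem gives $B_n\ge\sigma^*$ on the rectangle. The excess vanishes to order $2n$ along the line. So a valid bound can be tight on a curve, and only contact of infinite order is excluded.

**Smoothness cannot be weakened to continuity.** By Kolmogorov's theorem [9], every continuous function on a compact rectangle is a finite sum of terms $H(H_1(\epsilon)+H_2(\delta))$ with $H,H_1,H_2$ continuous. This applies to $\sigma^*$.

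**Log-concavity alone is not enough.** Let $f_n(t)$ be proportional to $(\cosh t)^{-2n}$, for an integer $n\ge1$. Both $f_n$ and its tail function are polynomials in $\tanh t$. By (3), $\lambda$ and $\delta$ are algebraically independent rational functions of $\tanh a$ and $\tanh b$.

Consequently $\tanh a$ and $\tanh b$ are algebraic over $\mathbb C(\lambda,\delta)$, and $\sigma^*$ is a closed form at almost every point. The case $n=1$ is the logistic mechanism of [18]. After rescaling, these densities converge to the Gaussian density as $n\to\infty$.

## 5 Comparing with results on implied volatility

The left side of (1) is the normalized Black–Scholes price of a call with log-strike $\epsilon$ and total volatility $\mu$. Hence $\Delta/\sigma^*(\epsilon,\delta)$ is the total implied volatility at price $\delta$, and Theorems 8 and 10 apply to it for all positive log-strikes.

Gerhold [8] asked whether implied volatility has an explicit formula, and proved that it is not D-finite. Schadner [14] proves the same for each fixed positive log-strike. As Gerhold points out, this is a partial answer, since a function as simple as $e^{e^x}$ is not D-finite. At a generic point, a D-finite function arises from a single use of (C4). Theorem 8 allows any finite nesting of such steps with algebraic operations and smooth functions of one variable.

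Tehranchi [16] remarks that zero log-strike appears to be the only case with an explicit expression. Theorem 10 proves this, among nonnegative log-strikes, for standard functions.

Schadner also gives two exact representations. The first [14] is
$$\mu=2\big/\sqrt{F_{IG}^{-1}(1-\delta;\,2/\epsilon,\,1)},$$
where $F_{IG}^{-1}$ is the inverse Gaussian quantile function with mean $2/\epsilon$ and shape $1$. By Theorem 8, this quantile has no closed form as a function of probability and mean. The second [15] is a contour integral over an auxiliary third variable, an operation outside Definition 2. Our result shows that neither representation can be reduced to (C1)–(C4).

Excluding all analytic functions of one variable at once goes back to Ostrowski [12], whose example satisfies no algebraic partial differential equation. That argument is unavailable here, because $\mu$ satisfies
$$\mu\,\partial_\delta^2\mu=\Big(\frac{\mu^2}4-\frac{\epsilon^2}{\mu^2}\Big)(\partial_\delta\mu)^2.$$

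## 6 Discussion

The bound of [17] and any successor within Definition 2 add more Gaussian noise than necessary for almost all privacy parameters. Adding new smooth functions of one variable to a software library does not change this. Exact calibration needs an operation of another kind, such as the root finding of [2].

Our results concern exactness. They give no lower bound on the size of the excess. On compact sets, no positive lower bound can hold for all closed forms, since polynomials approximate $\sigma^*$ uniformly.

The examples in Section 4 have closed forms because the density is an algebraic function of the tail probability. We leave open whether this is the only possibility: if an even, analytic, log-concave density supported everywhere has a closed form optimal scale, must $f\circ Q^{-1}$ be algebraic?

## References

1. J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
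2. B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: analytical calibration and optimal denoising. *ICML*, 2018.
3. G. Casale. Une preuve galoisienne de l'irréductibilité au sens de Nishioka–Umemura de la première équation de Painlevé. *Astérisque* 323, 2009.
4. J. Dong, A. Roth and W. J. Su. Gaussian differential privacy. arXiv:1905.02383.
5. C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov and M. Naor. Our data, ourselves: privacy via distributed noise generation. *EUROCRYPT*, 2006.
6. C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
7. C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* 9, 2014.
8. S. Gerhold. Can there be an explicit formula for implied volatility? arXiv:1211.4978.
9. A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 1957.
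10. J. Le Ny and G. J. Pappas. Differentially private filtering. *IEEE Trans. Automat. Control* 59, 2014.
11. K. Nishioka. A note on the transcendency of Painlevé's first transcendent. *Nagoya Math. J.* 109, 1988.
12. A. Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Math. Z.* 8, 1920.
13. M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific J. Math.* 65, 1976.
14. W. Schadner. An explicit solution to Black–Scholes implied volatility. arXiv:2604.24480.
15. W. Schadner. A general technique for explicit quantile representations. arXiv:2611.06459.
16. M. R. Tehranchi. Uniform bounds for Black–Scholes implied volatility. *SIAM J. Financial Math.* 7, 2016.
17. S. A. Vinterbo. A closed form scale bound for the $(\epsilon,\delta)$-differentially private Gaussian Mechanism valid for all privacy regimes. arXiv:2012.10523.
18. S. A. Vinterbo. Differential privacy for symmetric log-concave mechanisms. arXiv:2202.11393.
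19. X. Zhang, M. Ould Haye and Y. Q. Zhao. Scale analysis and shape selection for the generalized Gaussian mechanism under approximate differential privacy. arXiv:2608.31138.
20. J. Zhao et al. Reviewing and improving the Gaussian mechanism for differential privacy. arXiv:1911.12060.
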